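# Second-Order Asymptotics of the Quadratic Knapsack Problem with Independent Profits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schauer proved that packing the lightest items is asymptotically optimal for quadratic knapsack instances with independent random profits and linear capacity. We determine the error of this heuristic. We assume that the quadratic profits are i.i.d. on $[0,1]$ with positive variance, that the weights are arbitrary but independent of the profits, and that a constant fraction of the $n$ items fits. Up to an additive $O(n)$, the loss then has the order of the value $\Gamma$ of an explicit deterministic program. It equals $\Gamma+o(\Gamma+n)$ whenever $\Gamma=o(n^{3/2})$. For i.i.d. weights with a continuous positive density near the critical weight, the relative error has order $1/n$ and an explicit limit distribution. For i.i.d. weights where the capacity splits an atom, as in the classical test instances, it has order $1/\sqrt n$ and the constant is given by a Parisi formula. For uniform weights the limit distribution extends to all capacities with $1/n\ll c\ll n$.

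Keywords: quadratic knapsack problem, random instances, rate of convergence, limit distribution

## 1 Introduction

An instance of the quadratic knapsack problem (QKP) consists of a capacity $c$ and $n$ items with weights $w_i\ge0$, profits $P_i$ and pairwise profits $P_{ij}=P_{ji}$. The task is

$$
(QKP)\qquad \max_{S\subseteq\{1,\dots,n\}} f(S)=\sum_{i\in S}P_i+\sum_{i<j,\ i,j\in S}P_{ij}\qquad\text{s.t.}\quad w(S)=\sum_{i\in S}w_i\le c .
$$

Algorithms for QKP are usually tested on the instances of Gallo et al. (1980), which have independent profits and weights drawn from $\{1,\dots,50\}$.

Let $L$ be the largest number of items that fit, $Z^A$ the value of the $L$ lightest items, and $Z^*$ the optimal value. Schauer (2016) proved that $Z^*/Z^A\to1$ almost surely if the profits are i.i.d. on $[0,1]$, the weights lie in $[0,1]$ and $c=\lambda n$. This theorem still guides the choice of benchmarks (see Hochbaum et al. (2025)). It states no rate. Its proof can be made to give $Z^*/Z^A-1=O(n^{-1/2})$, but the proof discards the weights and gives no lower bound.

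We identify the second term of $Z^*/Z^A$. Let $\mu$ and $\sigma^2$ be the mean and variance of $P_{ij}$. Let $I(x)=\varphi(\Phi^{-1}(x))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Define

$$
\begin{aligned}
\Gamma=\max\ \ &\sigma\sqrt L\sum_{i=1}^n I(x_i)-\mu Ld\\
\text{s.t.}\ \ &\sum_i w_ix_i\le c,\qquad \sum_i x_i\ge L-d,\qquad x\in[0,1]^n,\quad d\in\{0,1,2,\dots\}.
\end{aligned}\tag{1}
$$

For fixed $d$ this is a separable concave program, which can be read as follows. The profit that an item receives from the other packed items has roughly normal fluctuations of size $\sigma\sqrt L$. Packing it in the most favourable fraction $x_i$ of cases gains $\sigma\sqrt L\,I(x_i)$. Packing one item fewer costs about $\mu L$.

Our main result, Theorem 2, holds for all weights that are independent of the profits, provided that $\sigma>0$ and $L\ge\lambda n$. It states that with high probability

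$$
Z^*-Z^A=\Gamma+O\big((\Gamma+n)^{6/5}n^{-3/10}\big)\qquad\text{and}\qquad Z^*-Z^A+n=\Theta(\Gamma+n).
$$

The error term is $o(\Gamma+n)$ if $\Gamma=o(n^{3/2})$. This restriction cannot be dropped: Theorem 4 finds a strictly smaller constant when the capacity splits a large class of equal weights. If a positive fraction of the weights lies within $O(n^{-1/2})$ of the critical weight without being equal to it, we may obtain only the order of the loss.

Section 3 evaluates these results for random weights. For weights uniform on $\{1/R,2/R,\dots,1\}$ and a linear capacity that excludes a constant fraction of the items, there are three regimes.

| range of weights | scale of $Z^*/Z^A-1$ | coefficient |
|---|---|---|
| $R$ fixed | $1/\sqrt n$ | Parisi formula, if a class is split |
| $1\ll R\ll\sqrt n$ | $1/(R\sqrt n)$ | given by the function $I$ |
| $R\gg\sqrt n$, or continuous | $1/n$ | random, with explicit distribution |

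Section 4 compares the last formula with the experiments of Schauer (2016).

### 1.1 Asymptotic results for related problems

Schauer's argument follows Burkard and Fincke (1985) and Szpankowski (1995), who gave conditions under which all feasible solutions of a random problem have asymptotically the same value. For linear knapsack problems, Meanti et al. (1990) and van de Geer and Stougie (1991) obtained limits and rates through the Lagrangian dual, and we use duality in the same way. Treating each cardinality separately is familiar from QKP heuristics (Chen and Hao, 2017).

With equal weights QKP becomes the densest-$k$ subgraph problem, for which second-order terms are known. Sublinear $k$ was studied by Gamarnik and Zadik (2019) and El Cheairi and Gamarnik (2022). For subsets of linear size, the connection with spin glasses was developed by Dembo et al. (2017), Jagannath and Sen (2021) and Gamarnik et al. (2021). Theorem 4 follows their route, and its special case of equal weights is essentially known. We know of no earlier determination of the second-order term for unequal weights.

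## 2 Asymptotic analysis

We use the following form of the central limit theorem, due to Bobkov (2018).

**Theorem 1.** *Let $H$ be a sum of $m$ independent copies of a bounded centred random variable of variance $\sigma^2>0$, and let $q\ge1$. Then $H$ can be coupled with a standard normal $\xi$ so that $E|H-\sigma\sqrt m\,\xi|^q$ is bounded by a constant independent of $m$.*

Throughout, the $P_{ij}$ with $i<j$ are i.i.d. with a fixed distribution on $[0,1]$ and $\sigma>0$. The $P_i\in[0,1]$ are arbitrary. Profits in $[0,M]$ are covered by scaling. Weights and capacity are deterministic, or independent of the profits, in which case we condition on them. Ties between weights are broken independently of the profits.

Unless stated otherwise, $L\ge\lambda n$ for a constant $\lambda>0$. This includes Schauer's setting, where $L\ge\lfloor c\rfloor$. Constants $C$ may change from line to line and depend only on $\lambda$ and the profit distribution. We assume that $n$ is large, and "w.h.p." means with probability $1-O(n^{-2})$.

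Let $G$ be the set of the $L$ lightest items and $t$ the largest weight in $G$. Put

$$
s=c-w(G),\qquad \zeta=\sigma\sqrt L,\qquad \ell=\log n,\qquad \Delta=Z^*-Z^A .
$$

Let $A$ be the symmetric matrix with zero diagonal and $A_{ij}=P_{ij}-\mu$, and let $g(S)=f(S)-\mu\binom{|S|}2$. W.h.p. $\|A\|\le C\sqrt n$ (Vershynin, 2018, Section 4.4). Hence, for all sets $S,S'$,

$$
|g(S)-g(S')|\le Cn\sqrt{|S\triangle S'|}.\tag{2}
$$

By Hoeffding's inequality, w.h.p.

$$
Z^A=\tfrac12\mu L^2+O(n\sqrt\ell).\tag{3}
$$

Set $e_i=-1$ for $i\in G$ and $e_i=1$ otherwise. We describe $x\in[0,1]^n$ by its *flips*: $\pi_i=1-x_i$ for $i\in G$, and $\pi_i=x_i$ otherwise. The function $I$ is concave, with $I(0)=I(1)=0$ and $I(x_i)=I(\pi_i)$. For $\alpha,\beta\ge0$ and $u_i=e_i(\beta w_i-\alpha)/\zeta$ we have the identities

$$
\beta\Big(c-\sum w_ix_i\Big)+\alpha\Big(\sum x_i-L\Big)=\beta s-\zeta\sum\pi_iu_i,\tag{4}
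$$

$$
\sum\pi_i|w_i-t|=\sum w_ix_i-w(G)+t\Big(L-\sum x_i\Big).\tag{5}
$$

For a standard normal $\xi$, the number $I(\pi)$ is the integral of $\xi$ over its upper tail of probability $\pi$. Therefore

$$
\Psi(u):=E(\xi-u)^+=\max_{0\le\pi\le1}\big(I(\pi)-\pi u\big).\tag{6}
$$

Fix $M>0$. We have $\Psi(u-M)\le\Psi(u)+M$, and $\Psi(u)\sim\varphi(u)/u^2$ as $u\to\infty$. Hence, for all real $u$,

$$
\Psi(u-M)\le C_M\big(\Psi(u)+\Psi(u)^{0.9}\big).\tag{7}
$$

### 2.1 Linearization and rounding

The rows of $A$ are dependent, but each entry lies in only two of them. Tail bounds for such families appear in Gavinsky et al. (2015). We need the following version.

**Lemma 1.** *Let $F_1,\dots,F_n\ge0$ be functions of independent random variables, each of which affects at most two of the $F_i$. Suppose that each $F_i$ takes values in an interval of length $B$, and that $\sum EF_i\le m$. Then, with probability at least $1-n^{-4}$,*

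$$
\Big|\sum (F_i-EF_i)\Big|\le C\big(\sqrt{mB\ell}+B\ell\big).
$$

*Proof.* The generalized Hölder inequality of Finner (1992) gives $E\prod e^{\theta F_i}\le\prod(Ee^{2\theta F_i})^{1/2}$. As $\operatorname{Var}F_i\le B\,EF_i$, we get

$$
E\exp\Big(\theta\sum(F_i-EF_i)\Big)\le\exp(2\theta^2Bm)\qquad\text{for }|\theta|\le1/(2B).
$$

Apply Markov's inequality and optimize over $\theta$. □

Define $\operatorname{err}(k)=\sqrt{nk}+n^{3/2}(k/n)^{1.4}$.

**Lemma 2.** *There are standard normal variables $\xi_1,\dots,\xi_n$ with the following properties. Each $\xi_i$ is a function of row $i$ of $A$ and of its own independent auxiliary variable. W.h.p. $\max|\xi_i|\le4\sqrt\ell$, and every set $S=G\triangle Y$, with $d=L-|S|$, satisfies*

$$
f(S)-Z^A=\zeta\sum_{i\in Y}\xi_i-\mu Ld+\mu\frac{d(d+1)}2+O(\operatorname{err}(|Y|)).\tag{8}
$$

*Proof.* Let $h_i=e_i\sum_{j\in G}A_{ij}$. Expanding $f$ gives

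$$
f(S)-Z^A=-\mu Ld+\mu\frac{d(d+1)}2+\sum_{i\in Y}h_i+\sum_{i\in Y}e_iP_i+\sum_{i<j,\ i,j\in Y}e_ie_jA_{ij}.
$$

Put $k=|Y|$. The second sum is at most $k$ in absolute value. There are at most $(en/k)^k$ sets of size $k$. By Hoeffding's inequality and a union bound, w.h.p. the last sum is $O(k^{3/2}\sqrt{\log(en/k)})=O(\operatorname{err}(k))$ for all $Y$.

Each $h_i$ has $L$ or $L-1$ independent terms. Theorem 1 provides $\xi_i$, a function of $h_i$ and an auxiliary uniform variable, such that $\delta_i=h_i-\zeta\xi_i$ satisfies $E|\delta_i|^{30}\le C$. W.h.p. $|\delta_i|\le n^{0.2}$ and $|\xi_i|\le4\sqrt\ell$ for all $i$. Lemma 1 applied to $\min(\delta_i^2,n^{0.4})$ then gives $\sum\delta_i^2\le Cn$. By Cauchy–Schwarz, $|\sum_{i\in Y}\delta_i|\le C\sqrt{nk}$. □

When Lemma 1 is applied below to an unbounded function of $\xi_i$, we first truncate $\xi_i$ at $\pm4\sqrt\ell$. W.h.p. this alters none of the variables, and it changes each expectation by $O(n^{-7})$.

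The next lemma turns a solution of (1) into a feasible set.

**Lemma 3.** *Fix $x\in[0,1]^n$ with $\sum w_ix_i\le c$. Let $d=\lceil L-\sum x_i\rceil$ and $k\ge\max(\sum\pi_i,\,n^{0.55})$. Then w.h.p.*

$$
\Delta\ge\zeta\sum I(x_i)-\mu Ld-C\big(n^{0.34}k+\operatorname{err}(k)\big).
$$

*Proof.* The definition of $L$ implies $\sum x_i<L+1$, so $d\ge0$. By (5), $\sum\pi_i|w_i-t|\le b:=s+td$.

Let $\eta=n^{-1/6}$. Put $\pi_i'=(1-\eta)\pi_i$ if $|w_i-t|\le bn^{-0.35}$, and $\pi_i'=0$ otherwise. Then

$$
\sum(\pi_i-\pi_i')\le\eta k+n^{0.35}\le2\eta k .
$$

This also holds for $b=0$, since then $\pi_i=0$ whenever $w_i\ne t$. The description of $I$ as a tail integral gives $I(\pi_i)-I(\pi_i')\le4\sqrt\ell\,(\pi_i-\pi_i')+n^{-7}$.

Let $Y$ consist of those $i$ for which $\xi_i$ lies in its upper tail of probability $\pi_i'$. By Lemma 1, w.h.p. $|Y|\le2k$ and

$$
\begin{aligned}
\sum_{i\in Y}|w_i-t|&\le(1-\eta)b+Cbn^{-0.175}\sqrt\ell\le b,\\
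|Y\cap G|-|Y\setminus G|&=d+O(\eta k),\\
\sum_{i\in Y}\xi_i&\ge\sum I(x_i)-C\eta k\sqrt\ell .
\end{aligned}
$$

Here we used $\sqrt{k\ell}\le\eta k$. For the last line, apply the lemma to $(\xi_i+4\sqrt\ell)\mathbf 1_{i\in Y}$ and to $\mathbf 1_{i\in Y}$.

If $|Y\cap G|-|Y\setminus G|$ exceeds $d$, delete elements of $Y\cap G$ from $Y$ until it equals $d$. If it is smaller than $d$, delete elements of $Y\setminus G$ until it equals $d$ or none is left. This takes $O(\eta k)$ deletions, so the first and third inequalities remain valid, with a larger $C$.

The resulting set $S=G\triangle Y$ has between $L-d$ and $L$ items. Either $S\subseteq G$, or $|S|=L-d$ and (5) gives $w(S)-w(G)\le b-td=s$. In both cases $S$ is feasible. Now apply (8) and use $\zeta\eta\sqrt\ell\le Cn^{0.34}$. □

### 2.2 Arbitrary weights

**Theorem 2.** *Let the weights be arbitrary nonnegative numbers and let $L\ge\lambda n$. Put $\kappa=(\Gamma+n)/n^{3/2}$. Then w.h.p.*

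$$
|Z^*-Z^A-\Gamma|\le Cn^{3/2}\kappa^{6/5}\tag{9}
$$

*and*

$$
C^{-1}(\Gamma+n)\le Z^*-Z^A+n\le C(\Gamma+n).\tag{10}
$$

*In particular, along any sequence of such instances with $\Gamma=o(n^{3/2})$, almost surely*

$$
\frac{Z^*}{Z^A}=1+\frac{2\Gamma}{\mu L^2}+o\Big(\frac{\Gamma+n}{n^2}\Big).\tag{11}
$$

*Proof.* Since $0\le\Gamma\le Cn^{3/2}$, we have $n^{-1/2}\le\kappa\le C$.

*Step 1: a multiplier.* Any $x\in[0,1]^n$ with $\sum w_ix_i\le c$ is feasible for (1) with $d=\lceil L-\sum x_i\rceil$. It therefore satisfies

$$
\zeta\sum I(x_i)+\mu L\Big(\sum x_i-L\Big)\le\Gamma+\mu L .
$$

The left side is continuous and concave on the cube. By the minimax theorem, (4) and (6), there is a deterministic $\beta\ge0$ such that

$$
\beta s+\zeta\sum\Psi(u_i)\le\Gamma+\mu L+1,\qquad u_i=e_i(\beta w_i-\mu L)/\zeta .
$$

Together with (7) and Hölder's inequality, this gives for each fixed $M$

$$
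\beta s/\zeta+\sum\Psi(u_i-M)\le C_M\,n\kappa^{0.9}.\tag{12}
$$

*Step 2: optimal solutions are close to $G$.* Let $S=G\triangle Y$ be optimal and $d=L-|S|\ge0$. From $f(S)\ge f(G)$ and (2),

$$
\mu\frac{d(L-1)}2\le\mu\binom L2-\mu\binom{L-d}2\le Cn\sqrt{|Y|}.
$$

Thus $d\le C\sqrt{|Y|}$, and (8) becomes

$$
0\le\Delta\le\zeta\sum_{i\in Y}\xi_i-\mu Ld+C\operatorname{err}(|Y|).\tag{13}
$$

The last term is at most $M\zeta|Y|$ for a constant $M$. Identity (4) with $\alpha=\mu L$ gives $-\mu Ld\le\beta s-\zeta\sum_{i\in Y}u_i$. Hence

$$
|Y|\le\beta s/\zeta+\sum_{i=1}^n(\xi_i-u_i+M+1)^+ .
$$

By (12) and Lemma 1, w.h.p. $|Y|\le Cn\kappa^{0.9}$. It follows that $d\le C\sqrt n\,\kappa^{0.45}$ and

$$
\operatorname{err}(|Y|)\le\operatorname{err}(Cn\kappa^{0.9})\le C\big(n\kappa^{0.45}+n^{3/2}\kappa^{1.26}\big)\le Cn^{3/2}\kappa^{1.2}.\tag{14}
$$

*Step 3: the upper bound.* Fix an integer $0\le d\le C\sqrt n\,\kappa^{0.45}$. The minimax theorem, applied to (1) with this $d$, gives deterministic $\alpha',\beta'\ge0$ with

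$$
\beta's+\alpha'd+\zeta\sum\Psi(u_i')\le\Gamma+\mu Ld+1,\qquad u_i'=e_i(\beta'w_i-\alpha')/\zeta .
$$

In particular $\sum\Psi(u_i')\le Cn\kappa^{0.45}$. By (4), every feasible set $G\triangle Y$ of size $L-d$ satisfies $\zeta\sum_{i\in Y}u_i'\le\beta's+\alpha'd$. By Lemma 1, with probability $1-O(n^{-4})$ all these sets satisfy

$$
\zeta\sum_{i\in Y}\xi_i\le\beta's+\alpha'd+\zeta\sum_{i=1}^n(\xi_i-u_i')^+\le\Gamma+\mu Ld+Cn\kappa^{0.225}\ell .
$$

The last term is $O(n^{3/2}\kappa^{1.2})$, because $\sqrt n\,\kappa^{0.975}\ge n^{0.0125}$. A union bound over $d$, together with (13) and (14), proves the upper bound in (9).

*Step 4: the lower bound.* Let $(x,d)$ solve (1), so that $d=\lceil L-\sum x_i\rceil$. With the multiplier of Step 1, (4) and (6) give

$$
0\le\Gamma\le\beta s+\zeta\sum\big(I(\pi_i)-\pi_iu_i\big)\le\beta s+\zeta\sum\Psi(u_i-1)-\zeta\sum\pi_i .
$$

By (12), Lemma 3 applies with $k=Cn\kappa^{0.9}\ge n^{0.55}$. We have $n^{0.34}k\le Cn^{3/2}\kappa^{1.22}$, and $\operatorname{err}(k)$ is bounded in (14). This completes the proof of (9).

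*Step 5: the order of the loss.* The upper bound in (10) follows from (9). So does the lower bound if $\kappa\le\kappa_0$, for a sufficiently small constant $\kappa_0$.

Let $\kappa>\kappa_0$ and fix $\theta\in(0,1)$. Apply Lemma 3 to $\theta x+(1-\theta)\mathbf 1_G$, whose flips are $\theta\pi_i$, with $k=\theta n$. Concavity gives $I(\theta\pi_i)\ge\theta I(\pi_i)$, so

$$
\Delta\ge\theta\Gamma-\mu L-C\big(n^{1.34}+\theta^{1.4}n^{3/2}\big).
$$

Choose $\theta$ with $C\theta^{0.4}\le\kappa_0/2$. Then $\Delta=\Omega(n^{3/2})$, which proves (10).

Finally, (11) follows from (3), (9) and the Borel–Cantelli lemma. □

### 2.3 Many equal weights

If a positive fraction of the items can be exchanged at no cost, the profits among the exchanged items are no longer negligible. We first define the resulting constant.

For $a\ge0$ and $0<r<1$, put $v=\sqrt{r^2+a}-r$ and $\varrho=a+r$. Choose $k\ge1$, a real $y$, and sequences

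$$
0<\gamma_0\le\dots\le\gamma_{k-1},\qquad 0=q_0\le\dots\le q_k=\varrho .
$$

Let $z_1,\dots,z_k$ be independent centred normal variables with variances $q_j-q_{j-1}$. Set

$$
X_k=\max_{\omega\in\{v,v+1\}}\Big(\omega\sum_{j}z_j+y\omega^2\Big),\qquad X_j=\frac1{\gamma_j}\log E_{z_{j+1}}e^{\gamma_jX_{j+1}} .
$$

Taking the infimum over all these choices, define

$$
\mathcal P(a,r)=\inf\Big\{X_0-y\varrho-\frac14\sum_{j=0}^{k-1}\gamma_j(q_{j+1}^2-q_j^2)\Big\}.\tag{15}
$$

For $\theta>0$, define $\mathcal P_\theta(a,r)$ in the same way, but require $\gamma_{k-1}\le\theta$ and replace the maximum in $X_k$ by $\theta^{-1}\log\sum_\omega\exp(\theta\,\cdot)$. This replacement changes $X_0$ by at most $\theta^{-1}\log2$. Hence $\mathcal P_\theta\to\mathcal P$ as $\theta\to\infty$.

The following is the Parisi formula with constrained self-overlap of Panchenko (2005, 2018), specialized to two spin values.

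**Theorem 3.** *Let $H_N(\omega)=(2N)^{-1/2}\sum_{i,j=1}^Ng_{ij}\omega_i\omega_j$, with independent standard normal $g_{ij}$. Let $\Sigma_\varepsilon$ be the set of $\omega\in\{v,v+1\}^N$ with $|N^{-1}\sum\omega_i^2-\varrho|\le\varepsilon$. Then the upper and lower limits, as $N\to\infty$, of*

$$
\frac1{\theta N}E\log\sum_{\omega\in\Sigma_\varepsilon}e^{\theta H_N(\omega)}
$$

*both tend to $\mathcal P_\theta(a,r)$ as $\varepsilon\downarrow0$.*

Write $D=\{i:w_i<t\}$, $T=\{i:w_i=t\}$, $N=|T|$ and $m=L-|D|$.

**Theorem 4.** *Let the weights lie in $[0,1]$. Assume that $N=\Theta(n)$, $|D|/N\to a$ and $m/N\to r\in(0,1)$. Assume also that, for each fixed $M$, only $o(n)$ items satisfy $0<|w_i-t|\le M/\sqrt n$. Then almost surely*

$$
\sqrt N\Big(\frac{Z^*}{Z^A}-1\Big)\to\frac{2\sigma\,\mathcal P(a,r)}{\mu(a+r)^2}.
$$

*Moreover $0<\mathcal P(a,r)<\sqrt{a+r}\,I(r)$, and $\limsup\Delta/\Gamma<1$ almost surely.*

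*Proof.* Let $S$ be optimal and $d=L-|S|$. As in Step 2 above, $d=O(\sqrt n)$. Since $s<1$, identity (5) gives $\sum_{i\in S\triangle G}|w_i-t|=O(\sqrt n)$. Hence $|(S\triangle G)\setminus T|\le o(n)+Cn/M$ for every $M$.

Thus $S$ differs in $o(n)$ items from a set $D\cup X$ with $X\subseteq T$ and $|X|=m$. All such sets are feasible and have $L$ items. Put

$$
Q(X)=\sum_{i\in X,\,j\in D}A_{ij}+\sum_{i<j,\ i,j\in X}A_{ij}.
$$

W.h.p. $Q(G\cap T)=O(n\sqrt\ell)$. By the bounded differences inequality, w.h.p. $\max Q$ is within $O(n\sqrt\ell)$ of its mean. With (2) we obtain, almost surely,

$$
\Delta=E\max_XQ(X)+o(n^{3/2}).
$$

Next we replace the $A_{ij}$ by centred normal variables of variance $\sigma^2$, using Lindeberg's method as in Chatterjee (2005a). The function $\theta^{-1}\log\sum_Xe^{\theta Q(X)}$ is within $n/\theta$ of $\max Q$, and its third derivative in each entry is $O(\theta^2)$. Replacing the entries one at a time therefore changes $E\max Q$ by $O(n/\theta+n^2\theta^2)$. This is $O(n^{4/3})$ for $\theta=n^{-1/3}$.

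We compare the resulting Gaussian process with $H_N$. Put $\omega^X_i=v+\mathbf 1_{i\in X}$ for $i\in T$. If $|X\cap X'|=j$, then

$$
\begin{aligned}
\sigma^{-2}E\big(Q(X)-Q(X')\big)^2&=(2|D|-1)(m-j)+m^2-j^2,\\
N\,E\big(H_N(\omega^X)-H_N(\omega^{X'})\big)^2&=2(Nv^2+2vm)(m-j)+m^2-j^2 .
\end{aligned}
$$

These differ by $o(n^2)$ uniformly, because $v^2+2vr=a$. If the mean squared increments of two centred Gaussian processes on $K$ points differ by at most $\delta$, their expected maxima differ by $O(\sqrt{\delta\log K})$ (Chatterjee, 2005b). As $K\le2^n$,

$$
\Delta=\sigma\sqrt N\,E\max_XH_N(\omega^X)+o(n^{3/2}).
$$

A vector with a fraction $r'$ of its entries equal to $v+1$ has $N^{-1}\sum\omega_i^2=\varrho+(2v+1)(r'-r)$. So for large $N$ the set $\Sigma_\varepsilon$ contains every $\omega^X$, and each of its elements differs from some $\omega^X$ in $O(\varepsilon N)$ entries. Since $E\|(g_{ij})\|=O(\sqrt N)$, the expected maxima of $H_N$ over the two families differ by $O(N\sqrt\varepsilon)$.

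The quantity in Theorem 3 is within $\theta^{-1}\log 2$ of $N^{-1}E\max_{\Sigma_\varepsilon}H_N$. Letting $N\to\infty$, then $\varepsilon\downarrow0$, then $\theta\to\infty$, we get $\Delta/(\sigma N^{3/2})\to\mathcal P(a,r)$. With (3) this gives the stated limit.

In (1), take $d=0$, and $x_i=1$ on $D$, $x_i=m/N$ on $T$ and $x_i=0$ elsewhere. This shows

$$
\Gamma\ge\zeta N\,I(m/N)=\sigma N^{3/2}\big(\sqrt\varrho\,I(r)+o(1)\big).\tag{16}
$$

Hence $\mathcal P(a,r)>0$ by (10). It remains to prove $\mathcal P(a,r)<\sqrt\varrho\,I(r)$. The argument is a form of the instability found by de Almeida and Thouless (1978).

Take $k=2$, $q_1=q$ and $\gamma_1=\gamma$, and let $\gamma_0\downarrow0$. Write $z_1=B_q$ and $z_1+z_2=B_\varrho$ for a Brownian motion $B$. The maximizer $\omega^*$ in $X_2$ is a threshold function of $B_\varrho$. Choose $y$ so that $P[\omega^*=v+1]=r$. Then $E(\omega^*)^2=\varrho$, and at $\gamma=0$ the expression in (15) equals $\sqrt\varrho\,I(r)$. By the Itô isometry, its derivative in $\gamma$ at $0$ is

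$$
\frac12E\operatorname{Var}(X_2\mid B_q)-\frac{\varrho^2-q^2}4=\frac12\int_q^\varrho\big(\varrho-u-E\operatorname{Var}(\omega^*\mid B_u)\big)\,du .
$$

For $u$ near $\varrho$, the variable $B_u$ lies within $\sqrt{\varrho-u}$ of the threshold with probability $\Omega(\sqrt{\varrho-u})$. On that event the conditional variance is bounded away from zero. The derivative is therefore negative when $q<\varrho$ is close to $\varrho$. □

### 2.4 Small capacities

In this subsection we drop the assumption $L\ge\lambda n$. Suppose that $L<n$, and let $t'$ be the smallest weight outside $G$.

**Theorem 5.** *Suppose that, for a constant $C_0$ and all $x\ge1$, at most $C_0xL$ items have weight at most $xt'$. Let $k=\lceil4/\mu\rceil$. With probability $1-O(L^{-2})$, no optimal solution contains an item heavier than $(k+1)t'$. Consequently (9) and (10) hold with this probability, where $n$ and $\Gamma$ refer to the $O(L)$ remaining items and the constants depend on $C_0$.*

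*Proof.* Since $c<(L+1)t'$, the number of feasible sets is at most

$$
e^{L+1}\prod_i(1+e^{-w_i/t'})=e^{O(L)} .
$$

Hoeffding's inequality and union bounds give the following with the required probability.

1. Every feasible $S$ has $|g(S)|=O(L^{3/2})$. Hence optimal solutions have at least $0.9L$ items.
2. Every $i\in G$ has $\sum_{j\in G\setminus\{i\}}P_{ij}\ge3\mu L/4$.
3. For every feasible $S$ with $|S|\ge0.9L$, fewer than $\sqrt L$ items $i\in G\setminus S$ have $\sum_{j\in S}P_{ij}<\mu L/2$.

For the third statement, the sums are independent for fixed $S$, so the failure probability for that $S$ is at most $2^Le^{-\Omega(L^{3/2})}$.

Suppose that an optimal $S$ contains an item heavier than $(k+1)t'$. As $w(S\setminus G)\le s+w(G\setminus S)$ and $s<t'$, we have $|G\setminus S|\ge k$. Moreover $k$ items of $G\setminus S$ satisfy $\sum_{j\in S}P_{ij}\ge\mu L/2$. This follows from statement 2 if $|G\setminus S|\le\mu L/4$, and from statement 3 otherwise.

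Exchanging the heavy item for these $k$ items keeps the solution feasible. It gains at least $k(\mu L/2-1)-L$, which is positive for large $L$. This contradicts optimality. □

## 3 Classes of QKP instances

Let $W_1,\dots,W_n$ be i.i.d. with a fixed distribution function $F$ on $[0,1]$, independent of the profits. Unless stated otherwise, $c/n\to\lambda\in(0,EW_1)$. Define $p\in(0,1)$ and the critical weight $\tau>0$ by

$$
\int_0^pF^{-1}(u)\,du=\lambda,\qquad \tau=F^{-1}(p).
$$

If $\max|w_i-W_i|\to0$, the Glivenko–Cantelli theorem gives $L/n\to p$ almost surely.

### 3.1 Fixed weight distributions and the instances of Gallo et al. (1980)

Every fixed distribution is covered by one of our two formulas.

**Corollary 1.** *Let $w_i=W_i$. If $F(\tau-)<p<F(\tau)$, then almost surely Theorem 4 applies, with*

$$
a=\frac{F(\tau-)}{F(\tau)-F(\tau-)},\qquad r=\frac{p-F(\tau-)}{F(\tau)-F(\tau-)} .
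$$

*Otherwise $\Gamma=o(n^{3/2})$ and (11) holds almost surely.*

*Proof.* In the first case $t=\tau$ eventually. The hypotheses of Theorem 4 follow from the Glivenko–Cantelli theorem, since $P[0<|W_1-\tau|\le\delta]\to0$ as $\delta\downarrow0$.

For the second case, suppose that $\Gamma=\Omega(n^{3/2})$ along a subsequence. A solution of (1) then has $d=O(\sqrt n)$ and, by Jensen's inequality, $\sum\pi_i=\Omega(n)$. The sums of the flips inside and outside $G$ differ by at most $d+1$, so both are $\Omega(n)$.

By (5), $\sum\pi_i|w_i-t|=O(\sqrt n)$. Hence both $G$ and its complement contain $\Omega(n)$ items with weight $t+O(n^{-1/2})$. This forces $F^{-1}$ to be constant near $p$, which is the first case. □

After scaling, the weights of Gallo et al. (1980) are uniform on $\{1/50,\dots,1\}$. The first case then holds for all but finitely many $\lambda$. Here $N\sim n/50$, and the integer $a$ and the fraction $r$ are determined by $2500\lambda=(a+1)(a/2+r)$. Thus the relative error on these instances has order exactly $n^{-1/2}$.

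### 3.2 Slowly growing weight ranges

**Corollary 2.** *Let the $W_i$ be uniform on $[0,1]$, and let $w_i=\lceil RW_i\rceil/R$ for integers $R\to\infty$ with $R=o(\sqrt n)$. Let $r_n$ be the fraction of the items of weight $t$ that belong to $G$. Then almost surely*

$$
\frac{Z^*}{Z^A}=1+\frac{2\sigma}{\mu(2\lambda)^{3/4}}\cdot\frac{I(r_n)+o(1)}{R\sqrt n}.
$$

*Proof.* Almost surely every weight class has $(1+o(1))n/R$ items. In particular $N\gg\sqrt n$. As in (16), $\Gamma\ge\zeta NI(r_n)$.

Let $(x,d)$ solve (1). By (5), $\sum\pi_i|w_i-t|\le1+d$. Apply (6) with $u=\mu L|w_i-t|/(2\zeta)$ to the items outside $T$. Since $\sqrt n/R\to\infty$, this gives

$$
\zeta\sum_{i\notin T}I(x_i)\le\tfrac12\mu L(1+d)+o(\zeta N).
$$

As $\Gamma\ge0$, it follows that $d=O(N/\sqrt n)$. Hence $\sum_{i\notin T}\pi_i\le R(1+d)=o(N)$, and the average of $x_i$ over $T$ is $r_n+o(1)$. Jensen's inequality now gives $\Gamma\le\zeta N(I(r_n)+o(1))$. Insert this in (11), with $L/n\to\sqrt{2\lambda}$. □

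### 3.3 Continuous weights and large weight ranges

Here the integrality of $d$ in (1) remains visible in the limit.

**Theorem 6.** *Suppose that $F$ has a continuous positive density near $\tau$, with value $\psi$ at $\tau$. Let $w_i=W_i$, or $w_i=\lceil RW_i\rceil/R$ for integers $R$ with $R/\sqrt n\to\infty$. Then, in distribution,*

$$
L\Big(\frac{Z^*}{Z^A}-1\Big)\longrightarrow2\max_{d\in\{0,1,\dots\}}\big(\vartheta\sqrt{U+d}-d\big),\qquad\vartheta=\frac\sigma\mu\sqrt{\frac{2\tau\psi}p},\tag{17}
$$

*where $U$ is uniform on $[0,1]$.*

*Proof.* Put $v_i=\sqrt n\,|w_i-t|$. Almost surely $t\to\tau$. By Bernstein's inequality and a union bound, w.h.p. every interval $J$ near $\tau$ contains $nP[W_1\in J]+O(\sqrt{n|J|\ell}+\ell)$ of the $W_i$.

Consequently the number of $i\in G$ with $v_i\le x$ is $(\psi x+o(1))\sqrt n$ for fixed $x$, and $O((1+x)\sqrt n)$ uniformly in $x$. Rounding moves each weight by $o(n^{-1/2})$ and does not affect these estimates. For every continuous, exponentially decaying function $h$ we obtain, almost surely,

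$$
\frac1{\sqrt n}\sum_{i\in G}h(v_i)\to\psi\int_0^\infty h .\tag{18}
$$

The same holds for the complement of $G$. We will use $\int_0^\infty\Psi=\int_0^\infty u(1-\Phi(u))\,du=1/4$.

Let $b_d=s+td$ and fix $B>0$. By (5), (6) and (18), every feasible point of (1) satisfies

$$
\sum I(x_i)\le\sum\Psi(Bv_i)+B\sqrt n\,b_d=\sqrt n\Big(\frac\psi{2B}+Bb_d+o(1)\Big).
$$

Taking $B$ small shows that the optimal $d$ is bounded. Optimizing over $B$ gives $\sum I(x_i)\le\sqrt n(\sqrt{2\psi b_d}+o(1))$ for bounded $d$. Finitely many values of $B$ suffice for any given accuracy.

Conversely, take $\pi_i=1-\Phi(Bv_i)$. By (18),

$$
\sum\pi_i|w_i-t|\to\frac\psi{2B^2},\qquad\frac1{\sqrt n}\sum I(\pi_i)\to\frac\psi B .
$$

The sums of the flips inside and outside $G$ are asymptotically equal and of order $\sqrt n$. Multiplying the flips on one side by a factor $1-o(1)$ makes the first sum exceed the second by exactly $d$, and preserves both limits. By (5), the resulting point is feasible if $\psi/(2B^2)$ is below $b_d$ by a fixed positive amount. This matches the upper bound to any accuracy. Values of $b_d$ close to zero occur only for $d=0$, where $x=\mathbf 1_G$ suffices. Hence

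$$
\Gamma=\max_d\big(\sigma\sqrt{2\psi nL\,b_d}-\mu Ld\big)+o(n)=\mu L\max_d\big(\vartheta\sqrt{s/t+d}-d\big)+o(n).
$$

By (11), it remains to show that $s/t\to U$ in distribution.

Choose a closed interval just to the left of $\tau$ on which the density is continuous and positive. Let $K$ be the set of $i$ with $W_i$ in this interval, and condition on $K$ and on all other $W_i$. With probability tending to one, $|K|=\Theta(n)$ and $K\subseteq G$.

By the local limit theorem for bounded densities (Petrov, 1975, Chapter VII), $\sum_{i\in K}W_i$ is within $o(1)$ in total variation of a normal variable of variance $\Theta(n)$. The sum of the rounding errors has variance $O(n/R^2)=o(1)$. So $w(K)$ is such a variable, shifted by a constant, plus a term that tends to zero in probability.

The partial sums of the sorted weights outside $K$ define a fixed partition into cells of length at most one, which we extend to the whole line. When $K\subseteq G$, the slack $s$ is the distance from $c-w(K)$ to the left end of its cell. This cell and its neighbours have length $\tau+o(1)$.

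A normal density of variance $\Theta(n)$ has variation $O(n^{-1/2})$. Replacing it by its averages over the cells therefore changes it by $O(n^{-1/2})$ in $L^1$. Thus the relative position within the cell is asymptotically uniform, and a perturbation tending to zero does not alter this. □

**Corollary 3.** *Let the weights be independent and uniform on $[0,1]$. If $cn\to\infty$ and $c/n\to0$, then (17) holds with $\vartheta=\sqrt2\,\sigma/\mu$.*

*Proof.* In probability, $L\sim\sqrt{2cn}$ and $t'\sim\sqrt{2c/n}$. Chernoff bounds on dyadic scales show that the hypothesis of Theorem 5 holds, for a fixed $C_0$, with probability tending to one. We may therefore delete all items heavier than $x_n=(k+2)\sqrt{2c/n}$.

Condition on the set of remaining items and divide weights and capacity by $x_n$. The weights are again independent and uniform. The ratio of the capacity to the number of items tends to $1/(2(k+2)^2)$ in probability. Theorem 6 applies with $\psi=1$ and $p=\tau$. □

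## 4 Comparison with computational experiments

For $\vartheta\le1$ the maximum in (17) is attained at $d=0$. For $\vartheta>1$ the maximizing value of $\sqrt{U+d}$ ranges over the interval with endpoints $(\vartheta\pm1/\vartheta)/2$. Integration shows that the mean of the maximum is

$$
\frac{2\vartheta}3\quad(\vartheta\le1),\qquad\frac{\vartheta^2}4+\frac12-\frac1{12\vartheta^2}\quad(\vartheta>1).
$$

Schauer (2016, Table 2) reports the gap between the heuristic and the best solution found, for instances with $n=800$ and $R=50$. Since $R>\sqrt n$ there, it is natural to compare these gaps with the mean of (17). We take $\vartheta=\sqrt2\,\sigma/\mu$ and estimate $L$ as $\sqrt{2Z^A/\mu}$ from the reported averages.

| density | $\vartheta$ | estimated $L$ | predicted gap | reported gap |
|---|---|---|---|---|
| 0.25 | 2.93 | 640 | 0.826% | 0.803% |
| 0.50 | 1.82 | 625 | 0.416% | 0.403% |
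| 0.75 | 1.24 | 590 | 0.282% | 0.281% |
| 1.00 | 0.81 | 563 | 0.191% | 0.177% |

No parameter was fitted to the gaps. The comparison is only an illustration, since our theorems are asymptotic and the reported values are averages over different capacities. By Corollary 1, the decay at rate $1/n$ must eventually give way to $1/\sqrt n$ if the weight range is kept at 50.
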